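\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Sharp Separation Rates for Counting a Growing Number of Latent Groups in Additive Models with Density Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the additive model of Han, Li and You, each of $n$ subjects has $p$ covariates and a density that is seen through $T$ draws, and the subjects fall into latent groups. Their selection of the number of groups requires the group curves to be separated by $\delta\gg T^{-2/5}$. We determine how far this condition can be relaxed when the number of groups may grow as a small power of $n$. We assume that the group curves have H\"older smoothness $s>1$, that the group probabilities are comparable and do not depend on the covariates, and that the errors are bounded by a small multiple of $\delta$. The minimax separation is then of order $1/T$ for $T\le\log n$, of order $T^{-(s-1)/(2s)}(\log n)^{-(s+1)/(2s)}$ for $\log n<T\le(\log n)^{2s+1}$, and of order $(\log n/T)^{1/2}$ for $(\log n)^{2s+1}<T\le n^{1/(p+1)}$. For $s=2$, the order $T^{-2/5}$ is therefore optimal at $T\asymp(\log n)^5$ and improvable in the rest of this range. With unlimited subjects, order $1/\delta$ draws per density are necessary and sufficient to count the groups, however many there are. This fails for $s<1$, where at least order $\delta^{-1/s}$ draws are needed. All lower bounds hold with equal group probabilities, no errors and no covariate effects.
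\end{abstract}

\section{Introduction}\label{sec:intro}

In many studies the response of a subject is a probability density. Densities do not form a linear space, and a common remedy is to transform them first. \cite{pm16} introduced the log quantile density (LQD) transformation for this purpose, and \cite{hmp20} built an additive regression model on it. The densities are rarely observed. What is available is a sample of $T$ draws from each of them.

Subjects may also differ in ways that the covariates do not explain. For panel data, \cite{vl17} and \cite{c19} describe such differences by latent groups of curves. \cite{hly21} brought this idea to density responses. They estimate each density with a bandwidth $h$, cluster the individual curves by hierarchical agglomerative clustering (HAC), and choose the number $K$ of groups by an information criterion. Their Theorem 3 asserts that this choice is consistent. It relies on their Assumption (A6)(a), under which the smallest distance $\delta$ between group curves satisfies
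\begin{equation}\label{eq:hly}
\delta\gg h^2+(Th)^{-1/2}\ge T^{-2/5}.
\end{equation}
The right side is the error of estimating one twice differentiable density. It takes no account of what the other subjects reveal.

The literature on mixtures suggests that pooling subjects can help a great deal. \cite{vs19} proved that $2K-1$ draws per subject identify a mixture of $K$ arbitrary distributions, and that fewer may not; see \cite{rss14} for discrete distributions. \cite{vs22} lowered this number under linear independence conditions. When each subject has a single binomial parameter, \cite{tkv17} and \cite{vkvk19} showed that its population law can be estimated at the Wasserstein rate $\max\{T^{-1},(T\log n)^{-1/2}\}$, provided $T$ is not too large. For spherical Gaussian mixtures in high dimension, \cite{rv17} showed that separation of order $\sqrt{\log K}$ is the threshold for learning from polynomially many samples. In a low dimension $D$, \cite{q22} found the threshold $D/\sqrt{\log K}$, up to doubly logarithmic factors. \cite{gn26} studied the estimation of the order of such mixtures, with error exponents that involve the power $4K-4$ of the separation. None of these results gives the threshold for smooth densities, where the dimension is infinite and the number of groups can be exponential in a power of $1/\delta$.

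This article finds that threshold. We consider the model
\begin{equation}\label{eq:model}
\Psi(z_i)(u)=m_{k_i}(u)+\sum_{l=1}^p g_l(u,X_{i,l})+\varepsilon_i(u),\qquad 1\le i\le n,
\end{equation}
where $\Psi$ is the centred LQD transformation, $k_i\in\{1,\dots,K\}$ is the latent group of subject $i$, and the group curves $m_k$ have smoothness $s$. We observe the covariates $X_i\in[0,1]^p$ and draws $Y_{i1},\dots,Y_{iT}$ that are independent with density $z_i$, given $z_i$.

Suppose that $s>1$, that the groups are balanced and independent of the covariates, that the errors are at most a small multiple of $\delta$, and that $K\le n^\gamma$ for a fixed $\gamma\in(0,1/8]$. We prove that, for $T\le n^{1/(p+1)}$, the smallest separation at which $K$ can be estimated is of order
\begin{equation}\label{eq:rate}
\delta^*_{n,T}=
\begin{cases}
T^{-1}, & T\le \log n,\\[2pt]
T^{-\frac{s-1}{2s}}(\log n)^{-\frac{s+1}{2s}}, & \log n<T\le(\log n)^{2s+1},\\[2pt]
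(\log n/T)^{1/2}, & T>(\log n)^{2s+1}.
\end{cases}
\end{equation}
The upper and lower bounds match up to constant factors. Three consequences deserve mention.

First, $\delta^*_{n,T}\le T^{-s/(2s+1)}$, with equality at $T=(\log n)^{2s+1}$. For $s=2$, the exponent $2/5$ in \eqref{eq:hly} is thus the best possible in a condition that involves neither $n$ nor $K$. A condition that involves $n$ does better away from $T\asymp(\log n)^5$.

Second, with enough subjects, order $1/\delta$ draws suffice whatever the number of groups. This is the order that a single binomial parameter already requires. The infinitely many further directions in which smooth densities can differ cost only a constant factor, and the $2K-1$ draws of the general theory are not needed.

Third, this last phenomenon depends on smoothness. For $s<1$, at least order $\delta^{-1/s}$ draws are necessary.

Our setting differs from that of \cite{hly21} in two main respects. They keep $K$ bounded, whereas our lower bounds use a growing $K$; we make no claim of optimality for fixed $K$. They also assume that the errors are mixing in $u$, whereas we bound their size and leave their distribution free.

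Several of our tools are borrowed. Smoothing with Jackson kernels and matching moments are the methods of the binomial papers above. Screening candidate centres by a Fourier statistic is the approach of \cite{q22}, and our lower bounds use the lattice point sets of \cite{k59}. The additional work is to spread a budget of $T$ draws over infinitely many directions, with matching constructions in every effective dimension.

Section 2 collects facts on the transformation and on unbiased estimation. Section 3 describes the procedure, and Section 4 states the assumptions and theorems. Section 5 discusses what remains open. The proofs are in the Appendix.

\section{Preliminaries}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$ or of Euclidean space. A curve is \emph{centred} if its integral over $[0,1]$ is zero. Fix $s>0$, $L\ge1$, $\xi\in(0,1]$ and an integer $p\ge0$. The letters $c$ and $C$ denote positive constants that depend only on these four numbers and may change from line to line. Throughout, $\delta\in(0,1]$.

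\subsection{Log Quantile Density Transformation}

Let $z$ be a positive density on $[0,1]$, with distribution function $F$, quantile function $Q$ and quantile density $q=Q'=1/z(Q)$. Put
\[
\Psi(z)=\log q-\int_0^1\log q(u)\,du .
\]
Centring loses nothing, because $\int_0^1q=1$. Every bounded centred curve $f$ equals $\Psi(z)$ for exactly one density $z=\Psi^{-1}(f)$, namely the one with $q=e^f/\int_0^1e^f$.

Let $\cH$ be the set of centred curves whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the last of them being H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\varphi_0=1,\varphi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$.

\begin{lem}\label{lem:lqd}
Let $s>1$. There are constants $M\ge1$ and $\kappa\in(0,1]$, depending only on $s,L,p$, with the following properties. If $m\in\cH$, $f$ is centred with $\|f\|_\infty\le(p+2)L$, $w=\Psi^{-1}(m)$ and $z=\Psi^{-1}(f)$, then

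(a) $1/M\le z\le M$;

(b) $\sum_{j\ge k}\langle w,\varphi_j\rangle^2\le M^2k^{-2s}$ for all $k\ge1$;

(c) $\kappa\|f-m\|\le\|z-w\|\le\kappa^{-1}\|f-m\|$.
\end{lem}

\subsection{Unbiased Estimation of Polynomials}

We never estimate an individual density. For a dimension $d$, put $v(z)=(\langle z,\varphi_j\rangle)_{j=1}^d$. Let $P$ be a complex polynomial on $\R^d$ of degree at most $T$. Given draws $Y_1,\dots,Y_T$, define $\hat P$ by replacing each monomial $v_{j_1}\cdots v_{j_k}$ of $P$ with the average of $\varphi_{j_1}(Y_{t_1})\cdots\varphi_{j_k}(Y_{t_k})$ over all tuples of distinct indices $t_1,\dots,t_k$. The next bound comes from the decomposition of \cite{h48}.

\begin{lem}\label{lem:ustat}
If the draws are independent with density $z\le M$, then $\E\hat P=P(v(z))$ and
\[
\E|\hat P|^2\le\sum_{\mathbf j}\Big(\frac{3M}{T}\Big)^{|\mathbf j|}\frac{|\partial^{\mathbf j}P(v(z))|^2}{\mathbf j!},
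\]
where the sum is over all multi-indices.
\end{lem}

\section{Identification and estimation methodology}

In this section $s>1$. The procedure takes $\delta,s,L,\xi$ as inputs. It tests a finite list of candidate densities, and then clusters the accepted candidates instead of the subjects.

\medskip
\noindent\textbf{Algorithm 1. Counting and locating the latent groups.}
\begin{enumerate}
\item Select the subjects whose covariates are near the origin, and form the candidates (Section~\ref{sec:cand}).
\item Accept or reject each candidate by the polynomial rule (Section~\ref{sec:poly}) or by the voting rule (Section~\ref{sec:vote}).
\item Apply HAC to the accepted candidates (Section~\ref{sec:hac}).
\end{enumerate}

\subsection{Subjects and Candidates}\label{sec:cand}

Put
\[
r=\kappa\delta/100,\qquad \eta=\kappa^2/200,\qquad \beta=\xi/16 .
\]
We use only the subjects in $\cI=\{i:\sum_lX_{i,l}\le\eta\delta/L\}$.

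The candidates form an $r$-net $\cN\subset\Psi^{-1}(\cH)$ of $\Psi^{-1}(\cH)$ in $L^2$. The set $\cH$ has a uniform $\epsilon$-net with at most $\exp(C\epsilon^{-1/s})$ elements \citep{kt59}. By Lemma~\ref{lem:lqd}(c), we can therefore arrange that
\begin{equation}\label{eq:net}
\log|\cN|\le C\delta^{-1/s}.
\end{equation}

\subsection{The Polynomial Rule}\label{sec:poly}

Let $J\ge0$ be the least integer with $M2^{-(J+1)s}\le r$, and let $d=2^{J+1}-1$. Then
\begin{equation}\label{eq:J}
r<M2^{-Js},\qquad c\delta^{-1/s}\le d\le C\delta^{-1/s}.
\end{equation}
Divide the coordinates of $\R^d$ into the blocks $I_b=\{2^b,\dots,2^{b+1}-1\}$, $0\le b\le J$, and write $v^{(b)}$ for block $b$ of a vector $v$.

The rule has a tuning parameter $D\ge1$, which acts as an effective dimension. With $\alpha=\min(1,s-1)/2$, define
\[
\lambda_b=\min\big\{2^{\alpha|b-\log_2D|},\,2^{\alpha(J-b)}\big\},\qquad
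\omega_b=\frac{A\lambda_b2^{b/2}}{\delta},\qquad
\nu_b=\Big\lceil\frac{G\lambda_b2^{b(1-s)}}{\delta}\Big\rceil ,
\]
where $A$ and $G$ are large constants, fixed in the Appendix. Block $b$ is examined at frequencies up to $\omega_b$, at a cost of $\nu_b$ draws.

Let $\zeta_1,\dots,\zeta_d$ be independent with the Jackson density $\frac{3}{8\pi}\{\sin(x/4)/(x/4)\}^4$. They have mean zero and variance $12$, and their characteristic function vanishes outside $[-1,1]$. Put $W_j=\zeta_j/\omega_b$ for $j\in I_b$. For $w\in\cN$, define
\[
\Phi_w(v)=\Pb\big(\|v+W-v(w)\|\le3r\big).
\]
Let $B_w$ be the ball of radius $3r$ about $v(w)$, and let $\Omega=\prod_b[-\omega_b,\omega_b]^{I_b}$. Fourier inversion gives
\[
\Phi_w(v)=\int_\Omega a_w(\tau)e^{\ii\langle\tau,v\rangle}d\tau,\qquad
a_w(\tau)=\frac{\E e^{\ii\langle\tau,W\rangle}}{(2\pi)^d}\int_{B_w}e^{-\ii\langle\tau,x\rangle}dx .
\]
We truncate the exponential separately in each block. With $\cE_\nu(\theta)=\sum_{j=0}^\nu(\ii\theta)^j/j!$, set
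\[
\Pi_\tau(v)=\prod_{b=0}^J\cE_{\nu_b}\big(\langle\tau^{(b)},v^{(b)}\rangle\big),\qquad
P_w(v)=\operatorname{Re}\int_\Omega a_w(\tau)\Pi_\tau(v)\,d\tau .
\]
Let $\hat S(w)$ be the average of $\hat P_w$ over the subjects in $\cI$. The rule accepts $w$ if
\[
\hat S(w)\ge\frac{\xi}{2}\max_{w'\in\cN}\hat S(w').
\]

\subsection{The Voting Rule}\label{sec:vote}

This rule is meant for large $T$ and uses an integer upper bound $\bar K$ on $K$. For distinct $w,w'\in\cN$, put $\phi=(w-w')/\|w-w'\|$. Subject $i$ \emph{prefers} $w$ to $w'$ if
\[
\frac1T\sum_{t=1}^T\phi(Y_{it})>\Big\langle\phi,\frac{w+w'}2\Big\rangle .
\]
A \emph{rival set} for $w$ is a nonempty set of at most $\bar K$ candidates, each at distance at least $19r$ from $w$. The rule accepts $w$ if, for every rival set, a fraction at least $\xi/(2\bar K)$ of the subjects in $\cI$ prefer $w$ to all its members.

\subsection{Selection of Number of Groups}\label{sec:hac}

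Apply complete linkage HAC to the curves $\Psi(w)$ of the accepted candidates, in the $L^2$ distance. Stop when the next merger would have height above $\delta/2$. Let $\hat K$ be the number of clusters, and choose one curve $\hat m_k$ from each. We say that the algorithm \emph{succeeds} if $\hat K=K$ and, after relabelling, $\|\hat m_k-m_k\|\le\delta/5$ for every $k$.

\section{Theoretical Results}

The triples $(X_i,k_i,\varepsilon_i)$ are independent and identically distributed, and all curves in \eqref{eq:model} are centred in $u$. We make the following assumptions.

\medskip
(A1) $m_k\in\cH$ for every $k$. For all $l$ and $x\in[0,1]$, $\|g_l(\cdot,x)\|_\infty\le L$ and $\|g_l(\cdot,x)\|\le Lx$.

(A2) Almost surely, $\|\varepsilon_i\|_\infty\le L$ and $\|\varepsilon_i\|\le\eta\delta$.

(A3) $X_i$ has a density at least $1/L$ on $[0,1]^p$ and is independent of $k_i$.

(A4) For all $j\ne k$, $\|m_j-m_k\|\ge\delta$, and the probabilities $\pi_k=\Pb(k_i=k)$ satisfy $\pi_j\ge\xi\pi_k$.

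\begin{rem}
Assumption (A1) normalizes the additive components by $g_l(\cdot,0)=0$. Another normalization would add the same curve to every $m_k$, and would change neither $K$ nor $\delta$. The errors may be rough, and their law may depend on the group and the covariates. A bound of order $\delta$ on them cannot be avoided when this law is unknown. Indeed, two equally likely groups at distance $\delta$ can also be described as one group with the mean-zero errors $\pm(m_1-m_2)/2$.
\end{rem}

We first give the guarantees for the two rules.

\begin{thm}\label{thm:upper}
Let $s>1$ and assume (A1)--(A4). There is a constant $C$ for which the following hold.

(i) If $D\ge1$ and $T\ge CD^{s+1}/\delta$, then, whatever $K$ is, Algorithm 1 with the polynomial rule fails with probability at most
\[
n^{-1}\exp\big\{C\big(D^{1-s}/\delta+\delta^{-1/s}\big)\big\}.
\]

(ii) If $K\le\bar K$ and $T\delta^2\ge C\log(2\bar K)$, then Algorithm 1 with the voting rule fails with probability at most
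\[
\frac{C}{n\delta^p}+\exp\Big(C\bar K\delta^{-1/s}-\frac{n\delta^p}{C\bar K^2}\Big).
\]
\end{thm}

Taking $D=1$ shows that $C/\delta$ draws give a consistent estimator of $K$ as $n\to\infty$. The next result shows that this order is necessary, and that it is not enough for rough curves. Call a model \emph{plain} if $g_l=0$, $\varepsilon_i=0$, the covariates are uniform and independent of the labels, the groups are equally likely, and the group curves lie in $\cH$ and are $\delta$-separated in $L^1$. Such curves are also $\delta$-separated in $L^2$, so a plain model satisfies (A1)--(A4).

\begin{thm}\label{thm:ident}
Let $s>0$. There is a constant $c$ such that, if $1\le T\le c\,\delta^{-1/\min(s,1)}$, then two plain models, one with $N$ groups and one with $2N$ groups, give the same law to the data for every $n$. For $s\ge1$, one can take $N\le88T$.
\end{thm}

Our main result is the minimax separation. Let $\mathcal R(n,T,\delta)$ be the infimum, over all estimators $\tilde K$, of the supremum of $\Pb(\tilde K\ne K)$ over the models that satisfy (A1)--(A4) with $K\le n^\gamma$.

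\begin{thm}\label{thm:main}
Let $s>1$ and $\gamma\in(0,1/8]$, and let $\delta^*_{n,T}$ be given by \eqref{eq:rate}. There are constants $c,C,n_*$, depending only on $s,L,p,\xi,\gamma$, such that for all $n\ge n_*$ and $T\ge1$ the following hold.

(i) If $\delta\le c\,\delta^*_{n,T}$, then $\mathcal R(n,T,\delta)\ge\frac12-\frac1n$. This remains true if only plain models are allowed.

(ii) If $\delta\ge C\delta^*_{n,T}$ and $T\le n^{1/(p+1)}$, then $\mathcal R(n,T,\delta)\le n^{-1/4}$. More precisely, Algorithm 1 with a suitable rule succeeds with probability at least $1-n^{-1/4}$. For $T\le(\log n)^{2s+1}$ it does so without any bound on $K$.
\end{thm}

\begin{rem}
The rate can be written as
\begin{equation}\label{eq:Dstar}
\delta^*_{n,T}=\max\Big\{\frac1T,\ \frac{D_*}{\sqrt{T\log n}}\Big\},\qquad
D_*=\min\Big\{\Big(\frac{T}{\log n}\Big)^{1/(2s)},\ \log n\Big\}.
\end{equation}
The hardest configurations have dimension of order $\max(1,D_*)$. Smoothness limits this dimension in the middle regime, and the number of groups limits it in the last. The rate increases with $n$ in the last regime because more groups are then allowed.
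\end{rem}

\begin{rem}
If $1\ll T\ll(\log n)^{s+1}$, then $\delta^*_{n,T}\ll T^{-1/2}$. By Lemma~\ref{lem:lqd}, the Kullback--Leibler divergence between $T$ draws from two group densities at distance of order $\delta^*_{n,T}$ then tends to zero. The groups can thus be counted and located even though no subject can be assigned between two such groups appreciably better than by chance.
\end{rem}

\begin{rem}
Without errors and covariates, balance is not needed to identify $K$. Construct the polynomials $P_w$ with $\xi=D=1$, and let $w_k\in\cN$ be nearest to $\bar z_k=\Psi^{-1}(m_k)$. By Lemmas~\ref{lem:local} and~\ref{lem:poly} below, the matrix $(P_{w_k}(v(\bar z_j)))_{k,j}$ is strictly diagonally dominant. Hence, for any positive weights, the quadratic form $P\mapsto\sum_k\pi_kP(v(\bar z_k))^2$ on real polynomials of degree at most $C/\delta$ has rank $K$. By Lemma~\ref{lem:ustat}, the law of $\lceil2C/\delta\rceil$ draws determines this form.
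\end{rem}

\section{Discussion}

Under (A1)--(A4) with $s>1$, pooling subjects lowers the separation needed to count the groups from the single-density error $T^{-s/(2s+1)}$ to as little as $1/T$, and no further. Each derivative beyond the first reduces the cost of the higher frequencies, since block $b$ needs about $2^{b(1-s)}/\delta$ draws. These costs are summable exactly when $s>1$.

Several questions remain. We have not determined the number of draws at $s=1$, and for $s<1$ we have proved only a lower bound. The restriction $T\le n^{1/(p+1)}$ arises because the algorithm uses a small covariate window. A method that exploits additivity might relax it. The algorithm also needs to know $\delta$ and $s$, and it searches a large net, so it establishes what is possible and is not a practical proposal. Finally, it would be useful to know the joint dependence on $n$, $T$ and $K$ when $K$ is smaller than every power of $n$.

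\appendix
\section{Proofs}

\subsection{Proofs of Lemmas~\ref{lem:lqd} and~\ref{lem:ustat}}

\begin{proof}[Proof of Lemma~\ref{lem:lqd}]
Let $q,Q,F$ belong to $z$, and let $q_0,Q_0,F_0$ belong to $w$. Part (a) follows from $q=e^f/\int e^f$ and $z=1/q(F)$.

The function $Q_0$ is bounded in $C^{s+1}$, and its derivative is bounded below. Its inverse $F_0$ is therefore bounded in $C^{s+1}$, and $w=F_0'$ is bounded in $C^s$. By Jackson's theorem, $w$ is within uniform distance $Ck^{-s}$ of a polynomial of degree less than $k$. This gives (b) after enlarging $M$.

For (c), write
\[
(z-w)\circ Q=(1/q-1/q_0)+(w\circ Q_0-w\circ Q).
\]
By (a), the norm of the left side is comparable to $\|z-w\|$, and the norm of the first bracket is comparable to $\|q-q_0\|$. Since $w$ is Lipschitz, the second bracket is at most $C\|Q-Q_0\|_\infty$. Moreover,
\[
\|Q-Q_0\|_\infty\le\|q-q_0\|,\qquad \|Q-Q_0\|_\infty\le M\|F-F_0\|_\infty\le M\|z-w\| .
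\]
Thus $\|z-w\|\asymp\|q-q_0\|\asymp\|\log q-\log q_0\|$. Now $f-m$ is the centred version of $\log q-\log q_0$, so its norm is no larger. The two curves differ by the constant $\log(\int e^f/\int e^m)$, whose absolute value is at most $C\|f-m\|$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ustat}]
Put $v=v(z)$, $V_t=(\varphi_j(Y_t))_{j=1}^d$, $U_t=V_t-v$ and $(T)_k=T!/(T-k)!$. The statistic $\hat P$ is the value at $(V_1,\dots,V_T)$ of the unique symmetric function that is affine in each argument and agrees with $P$ on the diagonal. Taylor expansion of $P$ at $v$ therefore gives
\[
\hat P=\sum_{k=0}^T\frac1{(T)_k}\sum_{t_1<\dots<t_k}\nabla^kP(v)[U_{t_1},\dots,U_{t_k}].
\]
The terms are orthogonal, and those with $k\ge1$ have mean zero. Since $z\le M$ and the $\varphi_j$ are orthonormal, the covariance matrix of $U_t$ is at most $M$ times the identity. Hence
\[
\E\big|\nabla^kP(v)[U_1,\dots,U_k]\big|^2\le M^k\sum_{|\mathbf j|=k}\frac{k!}{\mathbf j!}|\partial^{\mathbf j}P(v)|^2 .
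\]
There are $(T)_k/k!$ terms of order $k$, and $(T)_k\ge(T!)^{k/T}\ge(T/3)^k$. Summing over $k$ gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\bar z_k=\Psi^{-1}(m_k)$. By Lemma~\ref{lem:lqd}(c), these densities are $100r$-separated. In particular, $K\le|\cN|$.

We have $\sum_b\lambda_b^{-2}\le3/(1-4^{-\alpha})$ for all $D$ and $J$, and $\E\|W\|^2=12\delta^2A^{-2}\sum_b\lambda_b^{-2}$. By Markov's inequality, we can fix $A\ge1$, independently of $D$ and $\delta$, so that
\begin{equation}\label{eq:W}
\Pb(\|W\|>r)\le\beta .
\end{equation}
The next lemma bounds the total contribution of all distant groups, regardless of their number.

\begin{lem}\label{lem:local}
Let $w\in\cN$, and let $z^1,\dots,z^K$ be densities with $\|z^k-\bar z_k\|\le r$.

(a) If $\|w-\bar z_k\|\le r$, then $\Phi_w(v(z^k))\ge1-\beta$.

(b) $\sum_k\Phi_w(v(z^k))\le1$.

(c) The sum of $\Phi_w(v(z^k))$ over those $k$ with $\|w-\bar z_k\|>20r$ is at most $\beta$.
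\end{lem}

\begin{proof}
The number $\Phi_w(v(z^k))$ is the probability that $W$ falls in the ball $B^k$ of radius $3r$ about $v(w)-v(z^k)$. In case (a), $B^k$ contains the ball of radius $r$ about the origin, and \eqref{eq:W} applies.

By Lemma~\ref{lem:lqd}(b) and the choice of $J$, any $w',w''\in\Psi^{-1}(\cH)$ satisfy $\|v(w')-v(w'')\|\ge\|w'-w''\|-2r$. The centres of the balls $B^k$ are therefore at least $96r$ apart. The balls are disjoint, which gives (b).

In case (c), each centre concerned has norm at least $17r$. The corresponding disjoint balls lie in $\{\|x\|>r\}$, and \eqref{eq:W} applies again.
\end{proof}

\begin{lem}\label{lem:poly}
If $G$ is a large enough constant, then the following hold for all $D\ge1$, all $w\in\cN$, and all densities $z\le M$ within distance $r$ of an element of $\Psi^{-1}(\cH)$.

(a) $|P_w(v(z))-\Phi_w(v(z))|\le\beta/(2|\cN|)$.

(b) $\deg P_w\le CD^\alpha/\delta$.

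(c) If $T\ge\max\{\sum_b\nu_b,\,D^{s+1}/\delta\}$, then $T$ draws from $z$ satisfy
\[
\E\hat P_w^2\le\exp\{C(D^{1-s}/\delta+\delta^{-1/s})\}.
\]
\end{lem}

\begin{proof}
A ball of radius $x$ in $\R^d$ has volume at most $(x\sqrt{2\pi e/d})^d$. Since $2^{b/2}\le\sqrt d$ and $\lambda_b\le2^{\alpha(J-b)}$,
\begin{equation}\label{eq:L1}
\int_\Omega|a_w|\le\Big(\frac{C\delta}{\sqrt d}\Big)^d\prod_b\omega_b^{2^b}\le(CA)^d\prod_b\lambda_b^{2^b}\le e^{Cd}.
\end{equation}
This constant does not depend on $G$.

For $\tau\in\Omega$ we have $\|\tau^{(b)}\|\le R_b:=A\lambda_b2^b/\delta$. Put $v=v(z)$. Lemma~\ref{lem:lqd}(b) and \eqref{eq:J} give $\|v^{(b)}\|\le M2^{-bs}+r\le2M2^{-bs}$. If $G\ge16MA$, it follows that
\[
\theta_b:=\langle\tau^{(b)},v^{(b)}\rangle\quad\text{satisfies}\quad|\theta_b|\le\nu_b/8 .
\]
We use the following bound, valid for real $\theta$ and $k\ge1$:
\begin{equation}\label{eq:taylor}
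|\cE_{k-1}(\theta)-e^{\ii\theta}|\le|\theta|^k/k!\le(e|\theta|/k)^k .
\end{equation}

(a) By \eqref{eq:taylor}, $|\cE_{\nu_b}(\theta_b)-e^{\ii\theta_b}|\le e^{-\nu_b}$. By \eqref{eq:J}, $\nu_b\ge G2^{J(1-s)}/\delta\ge cGd$, with $c$ independent of $G$. For large $G$, therefore,
\[
|\Pi_\tau(v)-e^{\ii\langle\tau,v\rangle}|\le\prod_b(1+e^{-\nu_b})-1\le2(J+1)e^{-cGd}.
\]
Combine this with \eqref{eq:L1} and with $\log|\cN|\le Cd$, and take $G$ large. From now on $G$ is fixed.

(b) We have $\lambda_b\le D^\alpha2^{\alpha b}$ and $s-1-\alpha\ge\alpha$. Hence
\begin{equation}\label{eq:deg}
\deg P_w\le\sum_b\nu_b\le\frac{CD^\alpha}{\delta}\sum_{b\ge0}2^{-\alpha b}\le\frac{CD^\alpha}{\delta}.
\end{equation}

(c) We first check that $|\cE_\nu^{(j)}(\theta)|\le2e^j$ when $|\theta|\le\nu/8$ and $0\le j\le\nu$. We have $\cE_\nu^{(j)}=\ii^j\cE_{\nu-j}$. For $j\le\nu/2$, \eqref{eq:taylor} bounds its modulus by $2$. For $j>\nu/2$, its modulus is at most $e^{|\theta|}\le e^j$.

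The sum in Lemma~\ref{lem:ustat} factorizes over the blocks. By the multinomial theorem,
\[
\E|\hat\Pi_\tau|^2\le\prod_b\sum_{j=0}^{\nu_b}\Big(\frac{3M\|\tau^{(b)}\|^2}{T}\Big)^j\frac{|\cE^{(j)}_{\nu_b}(\theta_b)|^2}{j!}\le4^{J+1}\prod_b\Sigma_b ,
\]
where $\Sigma_b=\sum_{j\le\nu_b}x_b^j/j!$ and $x_b=3e^2MR_b^2/T$. Put $H=D^{1-s}/\delta$ and $h=b-\log_2D$. Since $T\ge D^{s+1}/\delta$ and $\lambda_b\le2^{\alpha|h|}$,
\[
x_b\le C\,4^{h+\alpha|h|}H,\qquad \nu_b\le C\,2^{(1-s)h+\alpha|h|}H .
\]
If $h\le0$, then $\log\Sigma_b\le x_b\le C2^{h}H$, because $\alpha\le1/2$. If $h>0$, we use $\Sigma_b\le y^{\nu_b}e^{x_b/y}$, which holds for every $y\ge1$. The choice $y=16^h$ gives
\[
\log\Sigma_b\le C\big(h2^{-\alpha h}+2^{-h}\big)H .
\]
Both bounds are summable over $b$, so $\E|\hat\Pi_\tau|^2\le4^{J+1}e^{CH}$ for all $\tau\in\Omega$. Minkowski's inequality, \eqref{eq:L1} and \eqref{eq:J} complete the proof.
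\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By (A3), a subject belongs to $\cI$ with probability at least $c\delta^p$. By Chebyshev's inequality, $|\cI|\ge cn\delta^p$ for a smaller $c$, except on an event of probability at most $C/(n\delta^p)$. Condition on such a set $\cI$. Its subjects are independent and identically distributed, with group probabilities $\pi_k$. By (A1) and (A2), they satisfy $\|\Psi(z_i)-m_{k_i}\|\le2\eta\delta$. Lemma~\ref{lem:lqd} then gives
\[
z_i\le M,\qquad\|z_i-\bar z_{k_i}\|\le r .
\]

Call a candidate \emph{near} if it is within $r$ of some $\bar z_k$, and \emph{far} if it is more than $20r$ from every $\bar z_k$. It suffices to show that all near candidates are accepted and all far candidates are rejected. Indeed, every accepted curve is then within $20r/\kappa=\delta/5$ of some $m_k$, and every $m_k$ has such a curve. Two accepted curves are at distance at most $2\delta/5$ if they belong to the same $m_k$, and at least $3\delta/5$ otherwise. Complete linkage stopped at height $\delta/2$ returns exactly these $K$ classes.

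(i) For large $C$, the hypothesis on $T$ and \eqref{eq:deg} imply the hypothesis of Lemma~\ref{lem:poly}(c). Let $S(w)$ be the expectation of $\Phi_w(v(z_i))$ for a subject in $\cI$. Put $\pi_*=\max_k\pi_k$, so that $\pi_*\ge1/|\cN|$. By Lemma~\ref{lem:local},
\[
S(w)\le\pi_*\ \text{ for all }w,\qquad S(w)\ge(1-\beta)\pi_k\ \text{ if }\|w-\bar z_k\|\le r,\qquad S(w)\le\beta\pi_*\ \text{ if $w$ is far}.
\]
Lemmas~\ref{lem:ustat} and~\ref{lem:poly}, Chebyshev's inequality and a union bound give
\[
\Pb\Big(\max_w|\hat S(w)-S(w)|>\frac{\beta}{|\cN|}\Big)\le\frac{4|\cN|^3}{\beta^2|\cI|}\exp\{C(D^{1-s}/\delta+\delta^{-1/s})\}.
\]
Outside this event, $\frac78\pi_*\le\max_w\hat S(w)\le\frac{17}{16}\pi_*$. A near candidate has $\hat S(w)\ge\frac78\xi\pi_*$ and is accepted. A far candidate has $\hat S(w)\le\frac18\xi\pi_*$ and is rejected. By \eqref{eq:net}, the factors $|\cN|^3$ and $\delta^{-p}$ can be absorbed into the exponential.

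(ii) Suppose that $\|w-w'\|\ge19r$. The function $\phi$ in the voting rule satisfies $\|\phi\|_\infty\le M/(19r)$, and $\phi(Y_{it})$ has variance at most $M$ given $z_i$. The number $\langle\phi,z_i-(w+w')/2\rangle$ is at least $7r$ if $\|z_i-w\|\le2r$, and at most $-7r$ if $\|z_i-w'\|\le2r$. In either case, Bernstein's inequality bounds the probability of the wrong preference by $\epsilon=\exp\{-Tr^2/(3M)\}$. For large $C$, the hypothesis gives $\epsilon\le\xi/(4\bar K)$.

Let $w$ be within $r$ of $\bar z_k$. For any rival set, a subject prefers $w$ to all its members with probability at least $\pi_k(1-\bar K\epsilon)\ge3\xi/(4\bar K)$.

Let $w$ be far, and take a nearest candidate to each $\bar z_k$. These candidates form a rival set for $w$. Every $z_i$ with $i\in\cI$ is within $2r$ of one of them. A subject therefore prefers $w$ to all of them with probability at most $\xi/(4\bar K)$.

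There are at most $|\cN|^{\bar K+1}$ pairs of a candidate and a rival set. By Hoeffding's inequality, all the observed fractions differ from their expectations by less than $\xi/(4\bar K)$, except with probability at most
\[
2|\cN|^{\bar K+1}\exp\{-\xi^2|\cI|/(8\bar K^2)\}.
\]
Together with \eqref{eq:net}, this proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}

We need point sets that are well separated and also integrate polynomials of high degree exactly. For $\theta$ in the torus $(\R/\Z)^D$, let $|\theta|_1$ be its $\ell_1$ distance from the origin.

\begin{lem}\label{lem:lattice}
Let $D,\ell\ge1$ be integers, and put $\sigma=1/(3200\ell)$. There are disjoint sets $\Gamma,\Gamma'\subset(\R/\Z)^D$, each of size $N\le(88\ell)^D$, such that

(a) distinct points of $\Gamma\cup\Gamma'$ satisfy $|\theta-\theta'|_1>\sigma D$;

(b) for every $h\in\Z^D$ with $0<\|h\|_1\le D\ell$, the averages of $e^{2\pi\ii\langle h,\theta\rangle}$ over $\Gamma$ and over $\Gamma'$ vanish.
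\end{lem}

\begin{proof}
By Bertrand's postulate, there is a prime $N$ with $(44\ell)^D\le N\le(88\ell)^D$. Choose $a$ uniformly from $\{1,\dots,N-1\}^D$, and put $\Gamma=\{ka/N:0\le k<N\}$.

The number of vectors $h$ in (b) is at most $2^D\binom{D\ell+D}{D}\le(11\ell)^D$. Each is nonzero modulo $N$, because $N>D\ell$. Hence $\langle h,a\rangle\equiv0\pmod N$ has probability at most $1/(N-1)$. With probability greater than $1/2$ this happens for no $h$, and then (b) holds for $\Gamma$ and all its translates.

For $0<k<N$, the point $ka/N$ is uniform on the grid points with no zero coordinate. If $\sigma<1/N$, then $|ka/N|_1>\sigma D$ always. Suppose that $\sigma\ge1/N$. An $\ell_1$ ball of radius $xD$ has volume at most $(2ex)^D$. Surround each grid point by a cube of side $1/N$. The cubes of the points with $|\theta|_1\le\sigma D$ lie in an $\ell_1$ ball of radius $3\sigma D/2$, so
\[
\Pb(|ka/N|_1\le\sigma D)\le\Big(\frac{N}{N-1}\Big)^D(3e\sigma)^D\le(9\sigma)^D .
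\]
The sum over $k$ is at most $(792/3200)^D<1/4$. Since $\Gamma$ is a group, some $a$ gives both (a) and (b) for $\Gamma$.

The $\ell_1$ balls of radius $\sigma D$ about the points of $\Gamma$ have total volume at most $N(2e\sigma)^D<1$. Take a point $\theta^*$ outside them, and put $\Gamma'=\Gamma+\theta^*$.
\end{proof}

\begin{lem}\label{lem:lower}
Let $s>0$. There are constants $c_1,C_1$ with the following property. Let $D,\ell\ge1$ be integers, put $\rho=C_1\ell\delta$, and suppose that $\rho D^s\le c_1$. Then there are two plain models, with $N$ and $2N$ groups and $N\le(88\ell)^D$, such that the laws of one subject's data

(a) coincide if $T\le D\ell$;

(b) are within total variation distance $e^{-D\ell}$ if $T\rho^2\le e^{-3}D\ell$.
\end{lem}

\begin{proof}
Fix a smooth function $\chi$ with compact support in $(0,1)$, $\int\chi=0$ and $\|\chi\|=1$. For $\theta\in(\R/\Z)^D$ and $1\le j\le D$, put
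\[
t_{2j-1}=\sqrt2\rho\cos2\pi\theta_j,\qquad t_{2j}=\sqrt2\rho\sin2\pi\theta_j ,
\]
and define
\[
z_\theta(y)=1+\sum_{j=1}^{2D}t_j\,\chi(2Dy-j+1).
\]
For small $c_1$ this is a positive density, and $\|z_\theta-1\|=\rho$. The first model has the group densities $z_\theta$ with $\theta\in\Gamma$. The second has those with $\theta\in\Gamma\cup\Gamma'$.

\emph{Smoothness.} For small $|t|$, let $\psi_t$ be the uncentred log quantile density of $1+t\chi$. It is smooth in $(t,u)$ and vanishes outside a fixed compact subinterval of $(0,1)$. Also $\psi_0=0$ and $\partial_t\psi_t=-\chi+O(t)$ uniformly in $u$.

The distribution function of $z_\theta$ fixes every point $j/(2D)$. The uncentred log quantile density of $z_\theta$ is therefore $\sum_j\psi_{t_j}(2Du-j+1)$. Its derivative of order $k\le\lceil s\rceil$ is bounded by $C\rho D^k$. By interpolation, its H\"older norm of order $s$ is at most $C\rho D^s$. Hence $\Psi(z_\theta)\in\cH$ for small $c_1$.

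\emph{Separation.} For small $|t|$ and $|t'|$,
\[
\|\psi_t-\psi_{t'}+(t-t')\chi\|_1\le\tfrac14|t-t'|\,\|\chi\|_1 .
\]
Sum this over the $2D$ cells. Centring at most doubles an $L^1$ norm, and it leaves $z_\theta-z_{\theta'}$ unchanged. Thus
\[
\|\Psi(z_\theta)-\Psi(z_{\theta'})+(z_\theta-z_{\theta'})\|_1\le\tfrac12\|z_\theta-z_{\theta'}\|_1 .
\]
For distinct $\theta,\theta'\in\Gamma\cup\Gamma'$, Lemma~\ref{lem:lattice}(a) now gives
\[
\|\Psi(z_\theta)-\Psi(z_{\theta'})\|_1\ge\frac{\|\chi\|_1}{4D}\sum_{j=1}^{2D}|t_j-t_j'|
\ge\frac{\sqrt2\rho\|\chi\|_1}{2D}\sum_{j=1}^D|\sin\pi(\theta_j-\theta_j')|\ge\rho\sigma\|\chi\|_1 .
\]
This equals $\delta$ if $C_1=3200/\|\chi\|_1$. Both models are then plain.

\emph{Closeness.} Let $\mu$ and $\mu'$ be uniform on $\Gamma$ and on $\Gamma\cup\Gamma'$. The difference between the two joint densities of $T$ draws is
\[
\Delta(y_1,\dots,y_T)=\sum_{S\subset\{1,\dots,T\}}\int\prod_{t\in S}\{z_\theta(y_t)-1\}\,d(\mu-\mu')(\theta).
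\]
The product over $S$ is a trigonometric polynomial in $\theta$ whose frequencies satisfy $\|h\|_1\le|S|$. By Lemma~\ref{lem:lattice}(b), the terms with $|S|\le D\ell$ vanish. This proves (a).

The remaining terms are orthogonal in $L^2([0,1]^T)$, since $\int(z_\theta-1)=0$. Each has norm at most $2\rho^{|S|}$. Under the hypothesis of (b),
\[
\|\Delta\|^2\le4\sum_{j>D\ell}\binom Tj\rho^{2j}\le4\sum_{j>D\ell}\Big(\frac{eT\rho^2}{j}\Big)^j\le4\sum_{j>D\ell}e^{-2j}\le e^{-2D\ell}.
\]
The total variation distance is at most $\|\Delta\|$. The covariates are independent of the draws and have the same law in both models, so they add nothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
For $s\ge1$, apply Lemma~\ref{lem:lower}(a) with $D=1$ and $\ell=T$. The requirement is $C_1T\delta\le c_1$. For $s<1$, apply it with $D=T$ and $\ell=1$. The requirement is then $C_1T^s\delta\le c_1$.
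\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In this subsection constants may also depend on $\gamma$, and $n$ is large. Write $\Lambda=\log n$, and let $D_*$ be as in \eqref{eq:Dstar}.

\begin{proof}[Proof of (i)]
Suppose first that $T\le\Lambda$. Theorem~\ref{thm:ident} gives two plain models with the same law and different numbers of groups. Each has at most $176\Lambda\le n^\gamma$ groups. Any estimator errs with probability at least $1/2$ under one of them.

Now let $T>\Lambda$. Then $1\le D_*\le\Lambda$, $D_*^s\le\sqrt{T/\Lambda}$ and $\delta^*_{n,T}=D_*/\sqrt{T\Lambda}$. Fix $a\in(0,1/2)$ so small that $2a\log(132/a)\le\gamma/2$, and put
\[
D=\lceil aD_*\rceil,\qquad\ell=\lceil2\Lambda/D\rceil .
\]
For large $n$,
\[
aD_*\le D\le2D_*,\qquad D\le2a\Lambda,\qquad 2\Lambda\le D\ell\le3\Lambda .
\]
The function $x\mapsto x\log(264\Lambda/x)$ increases on $(0,\Lambda]$. Hence
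\[
D\log(88\ell)\le D\log(264\Lambda/D)\le2a\Lambda\log(132/a)\le\gamma\Lambda/2,
\]
and so $2(88\ell)^D\le n^\gamma$. If $\delta\le c\,\delta^*_{n,T}$, then
\[
\rho=C_1\ell\delta\le\frac{3C_1c}{a}\sqrt{\frac{\Lambda}{T}} .
\]
For small $c$, this implies both $\rho D^s\le c_1$ and $T\rho^2\le e^{-3}D\ell$.

Lemma~\ref{lem:lower}(b) now gives two plain models with different numbers of groups, both at most $n^\gamma$. The laws of their full samples are within total variation distance $ne^{-D\ell}\le1/n$. For any estimator, the two error probabilities therefore sum to at least $1-1/n$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\delta\ge C'\delta^*_{n,T}$, where $C'\ge1$ is a large constant.

Suppose first that $T\le\Lambda^{2s+1}$, and use the polynomial rule with $D=\max(1,D_*)$. In this range,
\[
\delta^*_{n,T}=D^{s+1}/T,\qquad T/D^{2s}\le\Lambda,\qquad\delta^*_{n,T}\ge\Lambda^{-s}.
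\]
It follows that
\[
T\ge C'D^{s+1}/\delta,\qquad D^{1-s}/\delta\le\Lambda/C',\qquad\delta^{-1/s}\le(C')^{-1/s}\Lambda .
\]
For large $C'$, Theorem~\ref{thm:upper}(i) bounds the failure probability by $n^{-1/2}$, whatever $K$ is.

Finally, let $\Lambda^{2s+1}<T\le n^{1/(p+1)}$, and use the voting rule with $\bar K=\lfloor n^\gamma\rfloor$. Since $T\delta^2\ge(C')^2\Lambda$, Theorem~\ref{thm:upper}(ii) applies. Moreover, $\delta\ge T^{-1/2}\ge n^{-1/(2p+2)}$, so $n\delta^p\ge n^{1/2}/\delta$. The failure probability is therefore at most
\[
Cn^{-1/2}+\exp\big\{\delta^{-1}\big(Cn^{1/8}-n^{1/4}/C\big)\big\},
\]
which is less than $n^{-1/4}$ for large $n$.
\end{proof}

\end{document}
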